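# Sliced Wasserstein Kernels versus Mean Embeddings: Exponential Separations in Distribution Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel methods for distribution regression compare their inputs through either the maximum mean discrepancy (MMD) or a Sliced Wasserstein (SW) distance. Both choices give universal kernels, and it has been open which targets favour which. We show that the difference is exponential, already for distributions on an interval. An SW kernel learns the mean absolute deviation about the median from $T$ bags with excess risk $O(T^{-1/2})$. Ridge regression with an MMD kernel achieves at best a power of $1/\log T$, even if an oracle selects the inner kernel, the radial outer kernel and the regularisation after seeing the data. For polynomially small regularisation, the best worst-case rate on the interval is $(\log T)^{-6}$, up to powers of $\log\log T$. The obstruction applies to every trimmed L-statistic whose weight is not infinitely differentiable. Conversely, the spaces of the usual Gaussian MMD and $\mathrm{SW}_2$ kernels embed in that of a Gaussian $\mathrm{SW}_1$ kernel. When all radial outer kernels are allowed, each of the three families beats each of the other two exponentially on an explicit target.

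## 1. Introduction

In distribution regression each covariate is a probability measure, seen through a bag of samples, and the aim is to predict a real label (Póczos et al., 2013). The label is often a summary of the shape of the measure, such as its dispersion or a tail average.

The classical approach uses two kernels. An inner kernel maps each measure to its mean embedding, and an outer kernel is applied to the distance between embeddings, the MMD. The resulting kernels can be universal (Christmann and Steinwart, 2010), and Kernel Ridge Regression (KRR) with them has been analysed by Szabó et al. (2016), Fang et al. (2020) and Bachoc et al. (2023). Kernels built on SW distances were introduced by Kolouri et al. (2016) and Carrière et al. (2017). Meunier, Pontil and Ciliberto (2022) proved that they are also universal and bounded the excess risk of KRR with them.

These bounds do not rank the kernels, since each depends on the regularity of the target in a different Reproducing Kernel Hilbert Space (RKHS). Meunier et al. suggested, with experimental support, that geometric targets can have a much smaller norm for SW than for MMD. They left open the comparison of the two approximation theories, and with it the question of which regimes favour which kernel.

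Comparing the metrics does not settle this question. Suitable MMDs are bi-Hölder equivalent to transport distances on bounded domains (Letrouit and Mérigot, 2026; see also Vayer and Gribonval, 2023). Known lower bounds for kernels do not settle it either. The logarithmic bounds of Smale and Zhou (2003) concern a fixed analytic kernel. The polynomial barriers of Yehudai and Shamir (2019) and Ghorbani et al. (2021) require growing dimension and a kernel that is not adapted to the target. Closest to our setting, Zweig and Bruna (2021) separate neural networks on measures from one particular RKHS, in the uniform norm and with a bound that is polynomial in fixed dimension. Here the dimension is fixed, and all inner and outer kernels must be ruled out at once.

**Contributions.** 1) We prove that Gaussian $\mathrm{SW}_1$ spaces contain the usual Gaussian MMD and $\mathrm{SW}_2$ spaces. 2) We give an explicit target that SW kernels learn at a polynomial rate and no MMD kernel does, and we find the exact logarithmic exponent on the interval. 3) We characterise the trimmed L-statistics for which a logarithmic barrier occurs. 4) We show that the three families, with free outer kernels, are pairwise exponentially incomparable.

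**Paper organisation.** Sec. 2 fixes the setting and Sec. 3 defines the families of kernels. Sec. 4 proves the inclusions. Sec. 5 presents the separations, whose complete proofs are in the supplementary material.

## 2. Distribution regression

**Tools and notations.** Let $\Omega$ be the closed unit ball of $\mathbb R^r$ and $X$ the set of probability measures on $\Omega$. We write $d\theta$ for the uniform probability on $S^{r-1}$ and set $c_r=\int|\theta_1|d\theta$. For $x\sim P$, let $F^P_\theta$ and $Q^P_\theta$ be the distribution function and the quantile function of $\langle\theta,x\rangle$. Positive constants $c,C$ may change between occurrences and may depend on $r$ and on the target.

The RKHS of a positive definite (p.d.) kernel $K$ is $\mathcal H_K$, with norm $\|\cdot\|_K$. We write $K\preceq K'$ when $K'-K$ is p.d. This order is preserved by mixtures and products of p.d. kernels. We use three standard facts (Aronszajn, 1950; Steinwart and Christmann, 2008).

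- **(K1)** If $K\preceq CK'$, then $\mathcal H_K$ embeds continuously in $\mathcal H_{K'}$. Also $\|gg'\|_{KK'}\le\|g\|_K\|g'\|_{K'}$.
- **(K2)** For a bounded kernel and a finite signed measure $\sigma$, $\left(\int g\,d\sigma\right)^2\le\|g\|_K^2\iint K\,d\sigma\,d\sigma$.
- **(K3)** For the kernel $e^{-\gamma\|x-x'\|^2}$ on a Hilbert space, the function $\langle w,x\rangle^ke^{-\gamma\|x\|^2}$ has squared norm at most $k!\,(\|w\|^2/2\gamma)^k$.

Let $E_k(G,I)$ be the uniform distance on an interval $I$ from $G$ to the polynomials of degree less than $k$. On $I=[-1,1]$ we use Jackson's bound $E_k(G,I)\le C_j\|G^{(j)}\|_\infty k^{-j}$ for $k>j$, Bernstein's bound $E_k(|\cdot|,I)\ge c/k$, and Markov's inequality $\|p'\|_\infty\le(\deg p)^2\|p\|_\infty$ (DeVore and Lorentz, 1993).

**Problem set-up.** Pairs $(P_\ell,y_\ell)_{\ell\le T}$ are drawn independently from a law $\rho$ on $X\times[-1,1]$, with marginal $\rho_X$ and regression function $f_\rho$. We observe $y_\ell$ and the empirical measure $\hat P_\ell$ of $n$ independent draws from $P_\ell$. The case $n=\infty$ means $\hat P_\ell=P_\ell$. The KRR estimator is

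$$\hat f=\arg\min_{f\in\mathcal H_K}\ \frac1T\sum_{\ell=1}^T\big(f(\hat P_\ell)-y_\ell\big)^2+\lambda\|f\|_K^2,$$

and its excess risk is $\|\hat f-f_\rho\|^2_{L^2(\rho_X)}$. Comparing with $f=0$, and using that the hat matrix is a contraction, we get

$$\|\hat f\|_K^2\le1/\lambda,\qquad\sum_\ell\hat f(\hat P_\ell)^2\le T.\tag{1}$$

The next lemma, proved in Appendix A, turns approximation bounds into learning rates.

**Lemma 1.** *Suppose that $K(P,P)=1$ and $\mathbb E\|K(P,\cdot)-K(\hat P,\cdot)\|_K^2\le T^{-3/2}$ for all $P$. With $\lambda=T^{-1/2}$, every $g\in\mathcal H_K$ satisfies*

$$\mathbb E\|\hat f-f_\rho\|_{L^2(\rho_X)}^2\le16\|g-f_\rho\|_{L^2(\rho_X)}^2+\frac{17+48\|g\|_K^2}{\sqrt T}.$$

## 3. Distance substitution kernels

**Three families.** For a bounded measurable inner kernel $K_\Omega$, let $\mu_P=\int K_\Omega(x,\cdot)dP(x)$ and $\mathrm{MMD}(P,P')=\|\mu_P-\mu_{P'}\|_{K_\Omega}$. For $p=1,2$, let

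$$\mathrm{SW}_p(P,P')^p=\int\!\!\int_0^1|Q^P_\theta(t)-Q^{P'}_\theta(t)|^p\,dt\,d\theta .$$

Each of $d=\mathrm{MMD}$, $d=\mathrm{SW}_2$ and $d=\sqrt{\mathrm{SW}_1}$ is the distance between images in a Hilbert space. By Schoenberg (1938), the continuous normalised radial functions that are p.d. on every Hilbert space are exactly the mixtures of Gaussians. We therefore consider all kernels

$$K(P,P')=\int_{[0,\infty)}e^{-\gamma d(P,P')^2}d\Gamma(\gamma),\qquad\Gamma\text{ a probability measure}.$$

These include the Gaussian, Laplace, Matérn, Cauchy and inverse multiquadric outer kernels, with any bandwidth. The three choices of $d$ give families $\mathcal K_{\rm MMD}$, $\mathcal K_{\mathrm{SW}_2}$ and $\mathcal K_{\mathrm{SW}_1}$. In $\mathcal K_{\rm MMD}$ the inner kernel also varies freely.

**Approximation error of a family.** Define

$$\mathcal A_{\mathcal K}(f,\rho_X,R)=\inf\left\{\|g-f\|^2_{L^2(\rho_X)}:\ K\in\mathcal K,\ \|g\|_K\le R\right\}.$$

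By (1), for every sample and every way of selecting $K\in\mathcal K$,

$$\|\hat f-f_\rho\|^2_{L^2(\rho_X)}\ge\mathcal A_{\mathcal K}(f_\rho,\rho_X,\lambda^{-1/2}).\tag{2}$$

**Definition 1.** A function $f$ on $X$ is *easy* for $\mathcal K$ if for all large $R$ there are $K\in\mathcal K$ and $g$ with $\|g\|_K\le R$ and $\|g-f\|_\infty\le C/R$. It is *hard* for $\mathcal K$ if there are $\rho_X$ and $b$ such that $\mathcal A_{\mathcal K}(f,\rho_X,R)\ge(\log R)^{-b}$ for all large $R$.

**Lemma 2.** *For each family, continuous affine functions of the Hilbert embedding are easy, and so are the functions $d(\cdot,P_0)$.*

*Proof.* All three embeddings $x=x(P)$ are bounded. By (K3), $(a+\langle w,x\rangle)e^{-\gamma\|x\|^2}$ has Gaussian norm $O(\gamma^{-1/2})$ and is within $O(\gamma)$ of $a+\langle w,x\rangle$. For $K=(1+e^{-\varepsilon d})/2$, the function $(1-e^{-\varepsilon d(\cdot,P_0)})/\varepsilon$ has norm at most $2/\varepsilon$ and is within $O(\varepsilon)$ of $d(\cdot,P_0)$. ∎

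For these kernels the hypothesis of Lemma 1 holds with $n$ polynomial in $T$. Indeed $\mathbb E\,\mathrm{SW}_1(P,\hat P)\le n^{-1/2}$, $\mathrm{SW}_2^2\le2\,\mathrm{SW}_1$, and $\mathbb E\,\mathrm{MMD}(P,\hat P)^2\le\sup_xK_\Omega(x,x)/n$. Taking $R=T^{1/8}$, the targets of Lemma 2 are learned with excess risk $O(T^{-1/4})$. By (2), a hard target forces a logarithmic rate whenever $1/\lambda$ is polynomial in $T$.

## 4. The space of the $\mathrm{SW}_1$ kernel

**A feature map on a sphere.** Let $\mathcal F=L^2(S^{r-1}\times[-1,1]\times[0,1])$ and

$$\Phi_P(\theta,s,t)=\mathbf 1\{t\le F^P_\theta(s)\}=\mathbf 1\{Q_\theta^P(t)\le s\}.$$

This is the classical embedding of $L^1$ into squared $L^2$, and it gives $\|\Phi_P-\Phi_{P'}\|^2=\mathrm{SW}_1(P,P')$. Moreover $\|\Phi_P\|^2=\int(1-\langle\theta,\mathbb E_Px\rangle)d\theta=1$. Hence

$$K_\beta:=e^{-\beta\,\mathrm{SW}_1}=e^{-2\beta}\,\Xi_{2\beta},\qquad\text{where }\ \Xi_c(P,P')=e^{c\langle\Phi_P,\Phi_{P'}\rangle}.$$

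Integrating $\Phi_P$ in $t$ gives the distribution function, and integrating it in $s$ gives one minus the quantile function. So $\mathrm{SW}_1$ has linear access to both geometries.

**Theorem 3.** *For every $\beta>0$, $\mathcal H_{K_\beta}$ contains all continuous affine functions of $\Phi$. Let $K=e^{-\gamma d^2}$, where $\gamma>0$ and $d$ is one of the following:*

1. *$\mathrm{SW}_2$;*
2. *the MMD of the energy kernel $\|x\|+\|x'\|-\|x-x'\|$;*
3. *the MMD of any $C^\infty$ kernel on $\mathbb R^r$, such as a Gaussian.*

*Then $\mathcal H_K$ embeds continuously in $\mathcal H_{K_\beta}$ for all sufficiently large $\beta$.*

*Proof.* Expanding the exponential gives the first claim and shows that $\Xi_c\preceq\Xi_{c'}$ for $c\le c'$. With Cauchy–Schwarz it also gives, for $w$ in the complexification of $\mathcal F$,

$$e^{\langle w,\Phi_P\rangle}\,\overline{e^{\langle w,\Phi_{P'}\rangle}}\preceq e^{\|w\|^2/c}\,\Xi_c.\tag{3}$$

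By (K1) it suffices to prove $K\preceq C\,\Xi_c$ for some $c$.

*Cases 1 and 2.* Let $A_1$ denote integration in $s$ and $A_2$ integration in $t$. Then $\|A_1(\Phi_P-\Phi_{P'})\|=\mathrm{SW}_2(P,P')$, and $\|A_2(\Phi_P-\Phi_{P'})\|$ is a constant multiple of the energy MMD (Baringhaus and Franz, 2004). We absorb this constant in $\gamma$.

Since $(1-Q)^2=\int_Q^12(1-s)ds$ and $F^2=\int_0^F2t\,dt$, we have $\|A_j\Phi_P\|^2=\langle w_j,\Phi_P\rangle$ with $w_1=2(1-s)$ and $w_2=2t$. By (3),

$$K=e^{-\gamma\langle w_j,\Phi_P\rangle}e^{-\gamma\langle w_j,\Phi_{P'}\rangle}e^{2\gamma\langle A_j\Phi_P,A_j\Phi_{P'}\rangle}\preceq e^{\gamma\|w_j\|^2}\,\Xi_{\gamma+2\gamma\|A_j\|^2}.$$

*Case 3.* Let $\nu=\sum a_iP_i$ with $\sum a_i=0$, and let $\tilde\nu$ be its Fourier transform. Plancherel's theorem on each slice and polar coordinates give

$$\Big\|A_2\sum a_i\Phi_{P_i}\Big\|^2=C\int|\tilde\nu(\omega)|^2\|\omega\|^{-r-1}d\omega.$$

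Fix an integer $m\ge(r+1)/2$. By Cauchy–Schwarz, $|\int\psi\,d\nu|\le C\|\psi\|_{H^m}\|\sum a_i\Phi_{P_i}\|$ for smooth compactly supported $\psi$. The Riesz theorem then gives $h\in\mathcal F$ with $\|h\|\le C\|\psi\|_{H^m}$ and $\int\psi\,d(P-P')=\langle h,\Phi_P-\Phi_{P'}\rangle$.

Take an orthonormal basis $(\psi_j)$ of the inner RKHS and a smooth cutoff $\chi$ equal to one on $\Omega$. The reproducing property for derivatives gives $\sum_j(\partial^\alpha\psi_j(x))^2=\partial_x^\alpha\partial_{x'}^\alpha K_\Omega(x,x)$, so $\sum_j\|\chi\psi_j\|_{H^m}^2<\infty$. We obtain

$$\mathrm{MMD}(P,P')^2=\sum_j\langle h_j,\Phi_P-\Phi_{P'}\rangle^2,\qquad\sum_j\|h_j\|^2<\infty.$$

For independent standard normals $Z_j$, the series $\xi=\sqrt{2\gamma}\sum Z_jh_j$ is a Gaussian vector in $\mathcal F$. By (3),

$$K=\mathbb E\,e^{i\langle\xi,\Phi_P-\Phi_{P'}\rangle}\preceq\big(\mathbb E\,e^{\|\xi\|^2/c}\big)\,\Xi_c.$$

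The last expectation is finite for large $c$ by Fernique's theorem. ∎

## 5. Separations between SW and MMD kernels

Our main target is the mean absolute deviation about the median, averaged over directions:

$$f_{\rm med}(P)=\int\min_{s\in\mathbb R}\mathbb E_P|\langle\theta,x\rangle-s|\,d\theta=\iint\min(F^P_\theta,1-F^P_\theta)\,ds\,d\theta\ \in[0,1].$$

**Theorem 4.**

*(i) The function $f_{\rm med}$ belongs to $\mathcal H_{K_\beta}$ for every $\beta>0$ and is easy for $\mathcal K_{\mathrm{SW}_2}$. If $f_\rho=f_{\rm med}$ and $n\ge4\beta^2T^3$, KRR with $K_\beta$ and $\lambda=T^{-1/2}$ has expected excess risk $O(T^{-1/2})$, uniformly in $\rho_X$.*

*(ii) For every $r\ge1$ there is a single $\rho_X$ such that, for all large $R$,*

$$\mathcal A_{\mathcal K_{\rm MMD}}(f_{\rm med},\rho_X,R)\ge\frac{c}{(\log R)^6(\log\log R)^6}.$$

*(iii) For $r=1$, every $\rho_X$ and all large $R$,*

$$\mathcal A_{\mathcal K_{\rm MMD}}(f_{\rm med},\rho_X,R)\le\frac{C(\log\log R)^{16}}{(\log R)^6}.$$

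*Proof.* We have $f_{\rm med}(P)=\langle\mathrm{sign}(\frac12-t),\Phi_P\rangle=\iint\mathrm{sign}(t-\frac12)Q_\theta^P(t)\,dt\,d\theta$. So (i) follows from Theorem 3 and Lemmas 1 and 2.

Parts (ii) and (iii) are proved in Appendices B and D. The idea for (ii) is that on measures with $D+1$ fixed atoms, every MMD is a Euclidean seminorm in the $D$ values of the distribution function. Consider its leading $D/4$ principal directions. If a Gaussian kernel is narrow in all of them, its unit ball has exponentially small integrals against spread-out measures. Otherwise it is wide in the remaining directions, and along those its unit ball is exponentially close to polynomials of degree $D$. One signed measure exploits both cases and still detects the kink of $\min(F,1-F)$. For (iii), a short linear sketch locates the distribution function, and local polynomials then resolve the kink. ∎

By (2), every MMD estimator with polynomially small $\lambda$ has excess risk at least $(\log T)^{-6-o(1)}$ on this fixed problem. For $r=1$, the kernel of Appendix D attains $(\log T)^{-6+o(1)}$. Excess risk $\varepsilon$ thus costs $O(\varepsilon^{-2})$ bags with $\mathrm{SW}_1$ and $\exp(\varepsilon^{-1/6+o(1)})$ bags with the best MMD kernel.

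**Arbitrary regularisation.** A very flat kernel with a very small $\lambda$ can produce estimators of enormous norm, about which (2) says little. This does not restore a polynomial rate.

**Theorem 5.** *For every large $T$ there is a $\rho_X$ with the following property. Let $f_\rho=f_{\rm med}$ and $1\le n\le\infty$. With probability at least $1-1/T$, simultaneously for all $K\in\mathcal K_{\rm MMD}$ and all $\lambda>0$,*

$$\|\hat f-f_\rho\|^2_{L^2(\rho_X)}\ge c(\log T)^{-23}.$$

The proof is in Appendix C. Since the bound is simultaneous, it covers inner kernels whose features are learned from the same data.

**Which statistics are affected.** Let $r=1$, and let $F^P,Q^P$ be the distribution and quantile functions of $P$. For a Lipschitz function $G$ on $[0,1]$, put

$$f_G(P)=\int_{-1}^1G(F^P(s))ds=G(0)+G(1)-\int_0^1G'(t)Q^P(t)dt,\qquad f^G(P)=\mathbb E_P\,G\Big(\frac{1+x}2\Big).$$

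Up to additive constants, the $f_G$ are all L-statistics with bounded weight, and the $f^G$ are all Lipschitz expectations. Both are affine in $\Phi$, so both lie in $\mathcal H_{K_\beta}$. By Lemma 2, $f_G$ is easy for $\mathcal K_{\mathrm{SW}_2}$ and $f^G$ is easy for $\mathcal K_{\rm MMD}$. Exchanging the two families gives a different picture.

**Theorem 6.** *Let $G$ be Lipschitz on $[0,1]$ and $C^\infty$ near both endpoints. The following are equivalent:*

1. *$G\in C^\infty[0,1]$;*
2. *$\mathcal A_{\mathcal K_{\rm MMD}}(f_G,\rho_X,R)=O((\log R)^{-b})$ for every $\rho_X$ and every $b$;*
3. *$\mathcal A_{\mathcal K_{\mathrm{SW}_2}}(f^G,\rho_X,R)=O((\log R)^{-b})$ for every $\rho_X$ and every $b$.*

The proof is in Appendix E. For example, MMD kernels have no distribution-free polynomial approximation rate for trimmed means or for the expected shortfall.

**The three families are incomparable.** Fix a unit vector $\mathbf e$ and let $U$ be the uniform measure on the segment $[-\mathbf e,\mathbf e]$.

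**Theorem 7.** *In every dimension $r\ge1$, the following table holds.*

| Target | $\mathcal K_{\rm MMD}$ | $\mathcal K_{\mathrm{SW}_2}$ | $\mathcal K_{\mathrm{SW}_1}$ |
|---|---|---|---|
| $f_{\rm med}$ | **hard** | easy | easy |
| $f_{\rm abs}(P)=\mathbb E_P\lVert x\rVert$ | easy | **hard** | easy |
| $f_{\rm mean}(P)=\lVert\mathbb E_Px\rVert$ | easy | no claim | **hard** |
| $f_{\rm dist}(P)=\frac12\mathrm{SW}_2(P,U)$ | no claim | easy | **hard** |

*In particular, for each ordered pair of distinct families, some target is easy for the first and hard for the second.*

*Proof.* The first row is Theorem 4. The function $f_{\rm abs}$ is linear in the mean embedding of the inner kernel $\|x\|\|x'\|$, and $c_rf_{\rm abs}(P)=1-\langle\mathrm{sign}(s),\Phi_P\rangle$. The function $f_{\rm mean}$ is the MMD to $\delta_0$ for the linear inner kernel. Lemma 2 and Theorem 3 now give all the easy entries. The other hard entries are proved in Appendices B and F. ∎

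The first two rows also show that the inclusions of Theorem 3 are strict.

## 6. Conclusion

The advantage of SW kernels suggested by Meunier et al. (2022) is real and exponential, and no design of the inner kernel removes it. Mean embeddings suit expectations, $\mathrm{SW}_2$ suits quantile averages, and $\mathrm{SW}_1$ suits both. Its limitation is non-smooth functions of such statistics, as the last two rows of Theorem 7 show.

Our results are asymptotic and the constants are large. The exponent $6$ is shown to be sharp only for $r=1$, and the exponent $23$ has not been optimised. The lower bounds concern radial kernels of one distance. They do not cover sums over many different inner kernels, or neural networks applied to a mean embedding.

# Supplementary Material

- Appendix A proves Lemma 1.
- Appendix B proves the main lower bound, Theorem 4(ii), and the hardness of $f_{\rm abs}$.
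- Appendices C, D and E prove Theorems 5, 4(iii) and 6.
- Appendix F proves the lower bounds for $\mathrm{SW}_1$.

## A. Proof of Lemma 1

We use a leave-one-out argument, as in Zhang (2003). Put $\eta=\lambda=T^{-1/2}$ and add an independent observation $(P,\hat P,y)$. Let $f^+$ minimise the sum of the $T+1$ squared residuals plus $\lambda T\|f\|_K^2$. Let $\mathbf K$ be the corresponding Gram matrix and $H$ the hat matrix.

The leave-one-out residual at $\ell$ is the residual of $f^+$ divided by

$$1-H_{\ell\ell}=\lambda T[(\mathbf K+\lambda TI)^{-1}]_{\ell\ell}\ge\frac{\lambda T}{1+\lambda T}=\frac1{1+\eta}.$$

By exchangeability and the optimality of $f^+$,

$$\mathbb E(\hat f(\hat P)-y)^2\le(1+\eta)^2\big(\mathbb E(g(\hat P)-y)^2+\eta\|g\|_K^2\big).$$

Now replace $\hat P$ by $P$ on both sides using $(a+b)^2\le(1+\eta)a^2+2b^2/\eta$. The hypothesis and (1) give $\mathbb E(\hat f(P)-\hat f(\hat P))^2\le\eta^2$ and $\mathbb E(g(P)-g(\hat P))^2\le\eta^3\|g\|_K^2$. Hence

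$$\mathbb E(\hat f(P)-y)^2\le(1+\eta)^4\big(\mathbb E(g(P)-y)^2+3\eta\|g\|_K^2\big)+2\eta.$$

Subtract $\mathbb E(f_\rho(P)-y)^2$, which is at most one, and use $(1+\eta)^4\le1+15\eta\le16$. ∎

## B. The main lower bound

Transferring polynomial approximation bounds through a dual measure is a familiar idea in communication complexity (Sherstov, 2011). Here the dual measure has to be adapted to an unknown Euclidean structure while the design stays fixed.

### B.1. Two flat families of measures

Let $\mathcal C_D=\{0\le u_1\le\dots\le u_D\le1\}$. With $u_0=0$ and $u_{D+1}=1$, define

$$P^u=\sum_{j=0}^D(u_{j+1}-u_j)\,\delta_{(j/D)\mathbf e},\qquad P_u=\frac1D\sum_{j=1}^D\delta_{(2u_j-1)\mathbf e}.$$

The measure $P^u$ is affine in $u$, and $\mathrm{SW}_2(P_u,P_{u'})=2\|u-u'\|/\sqrt{rD}$. So an MMD kernel on the first family, or an $\mathrm{SW}_2$ kernel on the second, takes the form

$$K(u,u')=\int e^{-\gamma\|A(u-u')\|^2}d\Gamma(\gamma)\tag{4}$$

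for some $D\times D$ matrix $A$. Restricting a function to either family does not increase its RKHS norm.

Write $\bar G(u)=\frac1D\sum_jG(u_j)$ and $G_0(t)=\min(t,1-t)$. Taking $\mathbf e=1$ when $r=1$, we have

$$f_{\rm med}(P^u)=c_r\bar G_0(u),\quad f_{\rm abs}(P_u)=1-2\bar G_0(u),\quad f_G(P^u)=G(0)+\bar G(u),\quad f^G(P_u)=\bar G(u).\tag{5}$$

Each right-hand side is of the form $\bar G$ for a continuous profile $G$.

### B.2. The design and the dual measure

Let $D$ be large. Fix $k\ge2$, $t_0\in(0,1)$, $0<h\le\min(t_0,1-t_0)/(2D)$ and $0<a\le(\log D)^{-2}$. Set

$$E=E_k(G,[t_0-ah,t_0+ah]).$$

By Hahn–Banach there is a signed measure $\tau$ on $[-a,a]$ of total variation one that annihilates polynomials of degree less than $k$ and satisfies $\int G(t_0+ht)d\tau(t)=E$.

Let $\varphi(x)=c_0\exp(-1/(1-4x^2))$ be the standard bump density on $(-\frac12,\frac12)$. Let $\varphi_D=(\varphi+1/D)/(1+2/D)$, a density on $[-1,1]$. Both are bounded by $2$.

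For each $i\le D$, map the cube $[-1,1]^D$ into $\mathcal C_D$ by

$$u_j=t_0+h\big(2(j-i)+x_j\big).\tag{6}$$

Let $\nu_i$ be the law of $u$ when the $x_j$ are independent, $x_i\sim|\tau|$, and $x_j\sim\varphi_D$ for $j\ne i$. The design is $\nu=\frac1D\sum_i\nu_i$. It does not depend on the kernel. Once $i$ is fixed we work in the coordinates $x$ and absorb $h$ into $A$; the resulting matrix is the same for all $i$.

Call $v\in\mathbb R^D$ *admissible for $i$* if $v_i=1$ and $a\|v-e_i\|\le(\log D)^{-2}$, where $e_i$ is the $i$th basis vector. Let $Y$ be a random vector with $Y_i=0$ and other coordinates independent with density $\varphi$. Define a signed measure $\sigma$ on the cube, and its energy, by

$$\int g\,d\sigma=\mathbb E\int g(Y+tv)\,d\tau(t),\qquad\mathcal I_\gamma=\iint e^{-\gamma\|A(x-x')\|^2}d\sigma(x)\,d\sigma(x').$$

**Lemma 8.** *Let $v$ be admissible for $i$.*

*(a) For every $g$, $|\int g\,d\sigma|\le C\|g\|_{L^2(\nu_i)}$, with $C$ absolute.*

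*(b) $\int\bar G\,d\sigma\ge(E-\eta)/D$. Here $\eta=0$ if $G$ is affine on each side of $t_0$. In general one may take $\eta=C_q\|G\|_\infty Dk^{-q}$ for any positive integer $q<k$.*

*(c) $\mathcal I_\gamma\le(4e\gamma\|Av\|^2/k)^k$.*

*Proof.* (a) Since $|\varphi'|\le4\varphi\log^2(c_0/\varphi)$, the function $\log(\varphi+1/D)$ is $C\log^2D$-Lipschitz. For $|b|\le(\log D)^{-2}$ this gives

$$|\varphi(x-b)-\varphi(x)|\le C|b|(\log D)^2\varphi_D(x)\quad\text{on }[-1,1].$$

Also $|\varphi-\varphi_D|\le C/D$ and $\varphi_D\ge1/(2D)$. Therefore

$$\int\frac{\varphi(x-b)^2}{\varphi_D(x)}dx=1+\int\frac{(\varphi(x-b)-\varphi_D(x))^2}{\varphi_D(x)}dx\le1+Cb^2\log^4D+\frac CD.$$

The density of $\sigma$ with respect to $\nu_i$ has modulus $\prod_{j\ne i}\varphi(x_j-x_iv_j)/\varphi_D(x_j)$. Its squared $L^2(\nu_i)$ norm is at most $\exp(Ca^2\|v-e_i\|^2\log^4D+C)$, which is bounded. Cauchy–Schwarz concludes.

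(b) Coordinate $i$ contributes $E/D$. A coordinate $j\ne i$ contributes $D^{-1}\int\psi_j\,d\tau$, where

$$\psi_j(t)=\int G\big(t_0+h(2(j-i)+x)\big)\varphi(x-tv_j)\,dx.$$

The argument of $G$ stays on one side of $t_0$. If $G$ is affine there, then $\psi_j$ is affine and the contribution vanishes. In general $|av_j|\le1$, so the $q$th derivative of $s\mapsto\psi_j(as)$ on $[-1,1]$ is at most $\|G\|_\infty\|\varphi^{(q)}\|_1$. Jackson's bound gives $|\int\psi_j\,d\tau|\le C_q\|G\|_\infty k^{-q}$.

(c) The square root of the energy is a translation-invariant seminorm on measures. By Minkowski's inequality it suffices to treat $Y=0$. The energy is then $\mathbb E|\int e^{\mathrm i\xi t}d\tau(t)|^2$ with $\xi\sim N(0,2\gamma\|Av\|^2)$. Taylor's formula bounds the inner integral by $|\xi|^k/k!$. Finally, $\mathbb E\xi^{2k}\le(4\gamma\|Av\|^2)^kk!$ and $k!\ge(k/e)^k$. ∎

### B.3. One bound for all kernels

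**Proposition 9.** *Let $D=4m$ be large, $k=D$ and $a=(\log D)^{-2}$. For every kernel of the form (4) and every $g\in\mathcal H_K$,*

$$\|g-\bar G\|_{L^2(\nu)}\ge c\left(\frac{E-\eta}D-e^{-D/4}\|g\|_K\right),$$

*where $c$ and the threshold on $D$ are absolute.*

*Proof.* Let $s$ be the $m$th largest singular value of $A$. Let $V$ be the $m\times D$ matrix whose rows are the leading $m$ right singular vectors, and put $\Pi=V^\top V$. Since $\operatorname{tr}\Pi=D/4$, at least half of the indices satisfy $\Pi_{ii}\le\frac12$. For such an $i$, set

$$v=\frac{(I-\Pi)e_i}{1-\Pi_{ii}}.$$

Then $v_i=1$, $\|v\|^2\le2$ and $\|v-e_i\|\le1$, so $v$ is admissible. Moreover $Vv=0$, so $\|Av\|^2\le2s^2$. Lemma 8(c) gives

$$\mathcal I_\gamma\le(8e\gamma s^2/D)^D.\tag{7}$$

For a second bound, use $\|Aw\|\ge s\|Vw\|$ and $Vv=0$. With $Y'$ an independent copy of $Y$,

$$\mathcal I_\gamma\le\mathbb E\,e^{-\gamma s^2\|V(Y-Y')\|^2}.$$

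Deleting column $i$ of $V$ leaves a matrix $V'$ with $\det(V'V'^\top)=1-\Pi_{ii}\ge\frac12$. By Cauchy–Binet, some $m\times m$ minor of $V'$ has square at least $2^{-D}$. Integrating first over the corresponding $m$ coordinates of $Y$, we get

$$\mathcal I_\gamma\le2^{D/2}\,2^m\Big(\frac\pi{\gamma s^2}\Big)^{m/2}=\Big(\frac{64\pi}{\gamma s^2}\Big)^{m/2}.\tag{8}$$

Use (8) if $\gamma s^2\ge64\pi e^4$ and (7) otherwise. For large $D$ this gives $\mathcal I_\gamma\le e^{-2m}$ for every $\gamma\ge0$.

The measure $\sigma$ does not depend on $\gamma$, so we may integrate against $\Gamma$. By (K2), $|\int g\,d\sigma|\le e^{-m}\|g\|_K$. Lemma 8(a) and (b) now give the claimed bound in $L^2(\nu_i)$. It holds for at least half of the indices, and hence in $L^2(\nu)$ with a smaller constant. ∎

**Proof of Theorem 4(ii) and of the hardness of $f_{\rm abs}$.** Take $t_0=\frac12$ and $h=1/(4D)$. For the first two profiles in (5), $\eta=0$, and Bernstein's bound gives $E\ge cah/k\ge c/(D\log D)^2$.

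Push $\nu$ to $X$ by $u\mapsto P^u$ for $f_{\rm med}$, and by $u\mapsto P_u$ for $f_{\rm abs}$. Let $\rho_X$ be the mixture of these laws over all large powers of two $D$, with weights proportional to $(\log D)^{-2}$.

Given $R$, choose such a $D$ in $[8\log R,16\log R)$. Then $e^{-D/4}R\le e^{-D/8}$, which is negligible compared with $E/D$. By Proposition 9, every $g$ of norm at most $R$ has squared error in $L^2(\rho_X)$ at least

$$c(\log D)^{-2}\cdot D^{-6}(\log D)^{-4}.\qquad∎$$

## C. Arbitrary regularisation: proof of Theorem 5

We compare the energy of the dual measure with the smallest eigenvalue of the Gram matrix. Put

$$D=\lceil5\log T\rceil,\quad\delta=2^{-12}D^{-2},\quad\Delta=4D^{3/2},\quad\varepsilon_0=\frac{\log(2T)}{\delta^2},\quad k=\lceil4e\varepsilon_0\Delta^2\rceil\asymp D^8.$$

Use the design of Appendix B.2 with $G=c_rG_0$, $t_0=\frac12$, $h=1/(4D)$ and $a=1/D$. Let $\rho_X$ be the law of $P^u$ for $u\sim\nu$. We can write $P_\ell=P^{u_\ell}$ and $\hat P_\ell=P^{\hat u_\ell}$ with vectors $u_\ell,\hat u_\ell\in\mathcal C_D$. The points $z_\ell=\hat u_\ell/h$ have diameter at most $\Delta$.

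**Step 1: distinct points are $\delta$-separated.** If $n\le2^{14}D^3$, this holds because $\hat u_\ell\in n^{-1}\mathbb Z^D$.

Otherwise, the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives $\|\hat u_\ell-u_\ell\|_\infty\le\sqrt{D/n}\le h/32$, except with probability $2e^{-2D}$. Since $\varphi_D\le2$, two independent draws from $\nu$ are within $h/8$ in the maximum norm with probability at most $2^{1-D}$. By a union bound, with probability at least $1-1/T$ all the $z_\ell$ are at least $1/16$ apart.

This event does not involve the kernel, and the rest of the proof is deterministic.

**Step 2: the Gram matrix.** Fix any kernel (4), with $h$ absorbed in $A$. Let $s$ be the smallest singular value of $A$ and put $\varepsilon=\gamma s^2$. Let $\Lambda_\gamma$ be the smallest eigenvalue of the Gram matrix of $e^{-\gamma\|A(z-z')\|^2}$ on the distinct points. We claim that

$$\Lambda_\gamma\ge\tfrac14\min(1,\varepsilon/\varepsilon_0)^k.\tag{9}$$

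This matrix is the Schur product of $M_\varepsilon=(e^{-\varepsilon\|z_\ell-z_{\ell'}\|^2})$ with a positive semidefinite matrix of unit diagonal. It therefore suffices to prove (9) for $M_\varepsilon$. If $\varepsilon\ge\varepsilon_0$, the off-diagonal entries are at most $1/(2T)$, so $M_\varepsilon\succeq I/2$.

Suppose $\varepsilon<\varepsilon_0$, and translate the points so that $\|z_\ell\|\le\Delta$. Set

$$W_\varepsilon=\mathrm{diag}(e^{-\varepsilon\|z_\ell\|^2}),\qquad B_{\ell\ell'}=\sum_{j\le k}\frac{(2\varepsilon_0\langle z_\ell,z_{\ell'}\rangle)^j}{j!}.$$

Every term of the exponential series is positive semidefinite, so $M_\varepsilon\succeq(\varepsilon/\varepsilon_0)^kW_\varepsilon BW_\varepsilon$. By the choice of $k$, the entries of $W_{\varepsilon_0}BW_{\varepsilon_0}$ and $M_{\varepsilon_0}$ differ by at most $2^{-k}\le1/(4T)$. Hence $B\succeq W_{\varepsilon_0}^{-2}/4$, and so $W_\varepsilon BW_\varepsilon\succeq I/4$. This proves (9).

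**Step 3: the dual measure.** Let $v$ be a right singular vector for $s$, scaled so that a coordinate of largest modulus is $v_i=1$. Then $\|v\|^2\le D$, and $v$ is admissible for $i$ when $D$ is large. For $\varepsilon\le\varepsilon_0$, Lemma 8(c) gives

$$\mathcal I_\gamma\le(\varepsilon/\varepsilon_0)^k(D/\Delta^2)^k\le e^{-D}(\varepsilon/\varepsilon_0)^k.$$

For $\varepsilon\ge\varepsilon_0$, use $\|Aw\|\ge s\|w\|$ and integrate over $Y$ to get $\mathcal I_\gamma\le(4\pi/\varepsilon)^{(D-1)/2}\le e^{-D}$. In both cases $\mathcal I_\gamma\le4e^{-D}\Lambda_\gamma$.

**Step 4: conclusion.** Let $\Lambda$ be the smallest eigenvalue of the Gram matrix of $K$ on the distinct points. The smallest eigenvalue is a concave function of the matrix, so $\iint K\,d\sigma d\sigma\le4e^{-D}\Lambda$.

The estimator is a combination of kernel sections at these points. Hence $\Lambda\|\hat f\|_K^2\le\sum_\ell\hat f(\hat P_\ell)^2\le T$, whatever $\lambda$ is. By (K2),

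$$\Big|\int\hat f\,d\sigma\Big|\le2\sqrt{Te^{-D}}\le2T^{-2}.$$

On the other hand, Lemma 8(b) and Bernstein's bound give $\int f_{\rm med}\,d\sigma\ge cah/(kD)\ge cD^{-11}$. By Lemma 8(a), the squared error under $\nu_i$ is at least $cD^{-22}$. Since $\nu_i$ has weight $1/D$ in $\nu$, the theorem follows. ∎

## D. The matching upper bound: proof of Theorem 4(iii)

Let $L$ be a large power of two, $N=L^3$ and $J=\log_2N$. Partition $[-1,1]$ into $N$ equal cells, and let $u_j(P)$ be the mass of the first $j$ cells, with $u_0=0$. Since the distribution function is monotone,

$$f_{\rm med}(P)=\frac2N\sum_{j=1}^NG_0(u_j(P))+O(1/N).\tag{10}$$

We extend $G_0(t)=\min(t,1-t)$ to $\mathbb R$.

**The sketch.** We use the dyadic count-min sketch of Cormode and Muthukrishnan (2005). There are fewer than $2N$ dyadic unions of cells $I$, and $\sum_IP(I)=J+1$. In each of $3J+1$ independent rounds, assign them independently and uniformly to $L$ buckets, and record the sum of $P(I)$ in each bucket.

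Let $P^+(I)$ be the smallest recorded sum among the buckets containing $I$. Always $P^+(I)\ge P(I)$. Call $P$ *good* if $P^+(I)\le P(I)+2(J+1)/L$ for all $I$. The excess in one round has mean at most $(J+1)/L$, so a fixed $P$ fails to be good with probability at most $2N\,2^{-3J-1}=N^{-2}$. By Fubini we can fix an assignment for which the good measures have $\rho_X$-probability at least $1-N^{-2}$.

Let $S(P)\in[0,J+1]^M$, with $M=(3J+2)L$, list the bucket sums and the coarse values $u_{qN/L}(P)$ for $1\le q\le L$. Suppose $P$ is good and $\|S(P')-S(P)\|_\infty\le3/N$. Then $P'(I)\le P'^+(I)\le P(I)+CJ/L$ for all $I$. The first $j$ cells, and their complement, are each a disjoint union of at most $J+1$ dyadic intervals. Thus

$$|u_j(P')-u_j(P)|\le CJ^2/L\quad\text{for all }j.\tag{11}$$

**Local polynomials.** Tile $[-1,J+2]^M$ by cubes $B$ of side $1/N$. Let $X_B$ be the set of $P$ for which $S(P)$ is within $1/N$ of $B$ in the maximum norm.

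If $X_B$ is nonempty, let $I_{B,j}$ be the smallest closed interval containing $u_j(X_B)$, enlarged by $1/N$ at both ends. Let $p_{B,j}$ be the best uniform approximation of $G_0$ on $I_{B,j}$ of degree at most $L$. If $X_B$ is empty, set $p_{B,j}=0$. Each polynomial is bounded by $2$ on a subinterval of $[-1,2]$ of length at least $2/N$, so its coefficients are at most $(CN)^L$. Put

$$f_B(P)=\frac2N\sum_jp_{B,j}(u_j(P)).$$

On $X_B$ we have $|f_B|\le4$.

Now let $P\in X_B$ be good. Exactly one $q$ satisfies $u_{(q-1)N/L}(P)<\frac12\le u_{qN/L}(P)$. Consider the block of indices $(q-1)N/L<j\le qN/L$.

- For $j$ outside this block, the coarse values confine $I_{B,j}$ to one side of $\frac12$, up to $4/N$. An affine function then approximates $G_0$ within $8/N$.
- For the $N/L$ indices inside the block, (11) and Jackson's bound give an error of at most $CJ^2/L^2$.

With (10), this gives

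$$|f_B(P)-f_{\rm med}(P)|\le CJ^2/L^3.\tag{12}$$

**Gluing.** Define

$$\chi_B(S)=\int_B\Big(\frac{N^4}\pi\Big)^{M/2}e^{-N^4\|S-z\|^2}dz,\qquad g(P)=e^{-\|u(P)\|^2/N^2}\sum_B\chi_B(S(P))f_B(P).$$

The weights $\chi_B$ sum to at most one. By the Gaussian tail bound, those with $P\in X_B$ sum to at least $1-2Me^{-N^2}$. The other cubes contribute at most $2Me^{-N^2}(CN)^L=o(1/N)$, and the prefactor is $1-O(1/N)$. So $g$ is bounded by a constant everywhere and satisfies the bound (12) at good measures. Therefore

$$\|g-f_{\rm med}\|_{L^2(\rho_X)}^2\le CJ^4/L^6.$$

**The norm.** The coordinates of $S$ and $u$ are expectations of bounded functions, so

$$K(P,P')=\exp\big(-N^4\|S(P)-S(P')\|^2\big)\exp\big(-N^{-2}\|u(P)-u(P')\|^2\big)$$

is a Gaussian MMD kernel. For the first factor, $\chi_B$ is an integral of kernel sections, so $\sum_B\|\chi_B\|\le N^{2M}(J+3)^M$. For the second factor, (K3) bounds the norm of $e^{-\|u\|^2/N^2}f_B$ by $N^{CL}$. By (K1), $\log\|g\|_K\le CLJ^2$. Choosing $L\asymp\log R/(\log\log R)^2$, with a small enough constant, proves (iii). ∎

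The inner kernel is bounded by a power of $N$. So for $R=T^{1/8}$, $n\ge T^2$ and $T$ large, Lemma 1 applies and gives excess risk at most $(\log T)^{-6+o(1)}$.

## E. Smoothness: proof of Theorem 6

**1 implies 2 and 3.** Fix an integer $b\ge1$ and put $N=k^b$. By Jackson's bound there is a polynomial $p$ of degree at most $k$ with $\|p-G\|_\infty=O(1/N)$ on $[0,1]$. Its coefficients are at most $C^k$.

For $f_G$, use the mean embedding $u\in\mathbb R^N$ of Appendix D and the Gaussian kernel with $\gamma=N^{-2}$. As in (10), the function $e^{-\gamma\|u\|^2}\frac2N\sum_jp(u_j)$ is uniformly within $O(1/N)$ of $f_G$.

For $f^G$, let $w_j$ be the average of $Q^P$ on $((j-1)/N,j/N)$. This is a linear functional of $Q^P\in L^2(0,1)$ of norm $\sqrt N$. Since $Q^P$ is monotone, the function $e^{-\gamma\|Q^P\|^2}\frac1N\sum_jp\big(\frac{1+w_j}2\big)$ is uniformly within $O(1/N)$ of $f^G$.

In both cases (K3) bounds the norm by $\exp(C_bk\log k)$, while the error is $O(k^{-b})$. As $b$ is arbitrary, the claims follow.

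**2 or 3 implies 1.** Fix $\kappa\in(0,\frac12)$ and $I=[\kappa,1-\kappa]$. For each large power of two $D$, put $h=\kappa/(2D)$, $a=(\log D)^{-2}$ and

$$E_D^*=\max_{t_0\in I}E_D(G,[t_0-ah,t_0+ah]).$$

Build $\nu$ at a maximising $t_0$. Push it to $X$ by $P^u$ for statement 2, or by $P_u$ for statement 3, and mix over $D$ with weights proportional to $(\log D)^{-2}$.

Apply the hypothesis to this $\rho_X$ with $R=e^{D/8}$. By (5), Proposition 9 and the general bound on $\eta$, we get $E_D^*=O(D^{-b})$ for every $b$.

Fix an integer $j$, a point $x\in I$ and a small $t>0$. Choose $D$ with $t^{-1/8}\le D<2t^{-1/8}$, so that $jt\le D^{-2}\le ah$. The best polynomial on $[x-ah,x+ah]$ is bounded by $2\|G\|_\infty$. By Markov's inequality its $j$th derivative is at most $2\|G\|_\infty D^{4j}$. The $j$th finite difference of $G$ therefore satisfies

$$|\Delta_t^jG(x)|\le2^jE_D^*+2\|G\|_\infty t^jD^{4j}=O(t^{j/2}),$$

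uniformly in $x\in I$. A continuous function whose $j$th modulus of smoothness is $O(t^\alpha)$, with $\alpha<j$, is of class $C^q$ for all integers $q<\alpha$ (DeVore and Lorentz, 1993, Ch. 6, §3). Since $j$ and $\kappa$ are arbitrary, $G$ is $C^\infty$ on $(0,1)$. By assumption it is also smooth near the endpoints. ∎

## F. Lower bounds for $\mathrm{SW}_1$ kernels

We show that $f_{\rm dist}$ and $f_{\rm mean}$ are hard for $\mathcal K_{\mathrm{SW}_1}$. Identify a measure on $[-\mathbf e,\mathbf e]$ with its quantile function $Q$. For such measures, $\mathrm{SW}_1=c_r\|Q-Q'\|_1$ and $\mathrm{SW}_2=\|Q-Q'\|_2/\sqrt r$.

**A product of two cubes.** Let $D$ be large and $b=1/(9D^4)$. Define a wave and a tent,

$$\alpha(t)=\tfrac4{\sqrt3}\,b^{3/2}\sin(8\pi Dt)\,\mathbf 1_{[0,1/(4D)]}(t),\qquad\zeta(t)=(b-|t|)_+.$$

Direct computation gives $\int\alpha=0$, $D\|\alpha\|_2^2=\|\zeta\|_2^2=\frac23b^3$ and $D\|\zeta\|_1=Db^2\le\|\alpha\|_1$. Both functions are $2$-Lipschitz.

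Place translates $\alpha_1,\dots,\alpha_D$ and $\zeta_0,\dots,\zeta_D$ with disjoint supports in $(0,1)$. For $x\in\{\pm1\}^D$ and $z\in\{0,1\}^D$, let

$$Q_{x,z}(t)=2t-1+\sum_{j=1}^Dx_j\alpha_j(t)+\sum_{j=1}^Dz_j\zeta_j(t).$$

For $f_{\rm mean}$, subtract $\zeta_0$ as well. These functions are nondecreasing with values in $[-1,1]$, so they are quantile functions.

Write $|z|=\sum z_j$. On this family the target equals $\kappa H(|z|)$ with $\kappa\ge cD^{-8}$, where $H(j)=\sqrt{1+j}$ for $f_{\rm dist}$ and $H(j)=|j-1|$ for $f_{\rm mean}$.

**Approximate degree.** We use a theorem of Ehlich–Zeller and Rivlin–Cheney, in the form given by Nisan and Szegedy (1994). If a polynomial $q$ satisfies $|q|\le B$ on $\{0,\dots,N\}$ and $|q'|\ge c$ somewhere in $[0,N]$, then $\deg q\ge\sqrt{cN/(c+2B)}$.

Suppose a polynomial in $z$ approximates $H(|z|)$ within $0.01$ on the cube. Averaging over permutations gives a univariate polynomial $p$, of no larger degree, within $0.01$ of $H$ on $\{0,\dots,D\}$. The polynomial $q(j)=p(j+1)-p(j)$ satisfies $|q|\le1.02$ on $\{0,\dots,D-1\}$ and $|q(1)-q(0)|\ge0.05$. So the degree is at least $k=\lceil\sqrt D/7\rceil$.

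By duality, there is a signed measure $\tau$ on $\{0,1\}^D$ of total variation one that annihilates polynomials of degree less than $k$ and satisfies $\int H(|z|)d\tau\ge0.01$. Let $\sigma$ be the product of the uniform law of $x$ with $\tau$.

**Energy.** Put $\varepsilon=2\gamma c_r\|\alpha\|_1$ and $p_0=\frac12(1-e^{-\gamma c_r\|\zeta\|_1})$, so that $Dp_0\le\varepsilon/4$. On our family,

$$e^{-\gamma\,\mathrm{SW}_1}=\prod_je^{-\varepsilon\mathbf 1\{x_j\ne x'_j\}}\prod_j\big(1-p_0+p_0(-1)^{z_j+z_j'}\big).$$

Expand the second product in characters. Those of degree less than $k$ integrate to zero against $\tau$, and the others have integrals of modulus at most one. The total weight of the latter is $\mathbb P(\mathrm{Bin}(D,p_0)\ge k)\le\min(1,(Dp_0)^k)$. Treating $\varepsilon\le1$ and $\varepsilon>1$ separately, we get for large $D$

$$\iint e^{-\gamma\,\mathrm{SW}_1}d\sigma\,d\sigma\le\Big(\frac{1+e^{-\varepsilon}}2\Big)^D\min\big(1,(\varepsilon/4)^k\big)\le\max(4^{-k},0.7^D)=4^{-k}.$$

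This holds for every $\gamma$, and hence for every $K\in\mathcal K_{\mathrm{SW}_1}$. By (K2), for either target $f$ and every $g\in\mathcal H_K$,

$$\|g-f\|_{L^2(|\sigma|)}\ge\int(f-g)\,d\sigma\ge cD^{-8}-2^{-k}\|g\|_K.$$

Let $\rho_X$ mix the probability measures $|\sigma|$ over large powers of two $D$, with weights proportional to $(\log D)^{-2}$. Given $R$, choose $D\asymp(\log R)^2$ with $2^k\ge R^2$. Then $\mathcal A_{\mathcal K_{\mathrm{SW}_1}}(f,\rho_X,R)\ge(\log R)^{-33}$ for all large $R$. This completes the proof of Theorem 7. ∎
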